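# Three Time Scales for Topological Detection by the Reflected Wiener Sausage

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $M\subset\mathbb R^d$, $d\ge3$, be a fixed smooth compact domain, and thicken a reflected Brownian path in $M$ to radius $r$. We determine, as $r\to0$, when this sausage first carries a given part of the topology of $M$. Every nonzero homology class of degree at least two appears at a time of order $|M|r^{2-d}$, with constants depending only on $d$. Before that time the inclusion of the sausage factors, up to homotopy, through a graph. First homology appears much earlier: in bounded time for $d=3$, and on a scale $\Theta$ of order $\sqrt{\log(1/r)}$ for $d=4$ and $r^{(4-d)/2}$ for $d\ge5$. On this scale we find the exact limit laws. The rational law is a chi distribution with $2b_1(M)$ degrees of freedom, and the integral law involves values of the Riemann zeta function. The fundamental group gives a third scale: if it has a nonabelian free quotient, it is detected at time $\Theta^2$, up to powers of $\log\Theta$.

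## 1. Introduction

### 1.1 Detecting a fixed hole with a thin sausage

Let $X$ be reflected Brownian motion in $M$, let $\Gamma_T=X[0,T]$, and let $\Gamma_T^r$ be the closed Euclidean $r$-neighbourhood of $\Gamma_T$. For small $r$, nearest-point projection gives a map
$$\iota_T:\Gamma_T^r\longrightarrow M .$$
Guillaume [1] separates *reconstruction*, where the sausage has the same homology as $M$, from *detection*, where prescribed classes of $M$ lie in the image of $\iota_T$. He bounds detection times by making the path visit $m$ witness balls. For balls of radius comparable to $r$, this costs $r^{2-d}\log m$ in every degree. Whether the logarithm can be removed for general features is left open there. The lower bounds of [1] concern families of domains with hidden features of vanishing size.

We ask a different question. *For one fixed domain and one fixed class, when is the class actually detected, and does the answer depend on its degree?*

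The answer depends strongly on the degree. In degree one it also depends on the coefficients, and on whether loops are taken up to homology or up to homotopy.

### 1.2 Why loops come before surfaces

The following heuristic explains the scales. For $d\ge4$, the $2r$-neighbourhood of a Brownian path has capacity per unit time
$$
\varepsilon=\varepsilon(r)=\begin{cases}\pi^2/\log(1/r),&d=4,\\ \gamma_d\,(2r)^{d-4},&d\ge5,\end{cases}
$$
where $\gamma_d$ is defined in Section 2. Put
$$\Theta=\Theta(r)=\sqrt{|M|/\varepsilon}.$$

A loop closes whenever the path comes within $2r$ of its distant past, wherever in $M$ this happens. By time $T$ there are about $T^2/(2\Theta^2)$ such returns. The resulting loops are long. A few long random loops generate an abelian group, but they do not generate a free group. For that, returns must occur at a rate of order one, which requires $T\approx\Theta^2$.

A surface is harder to make. Brownian motion avoids planes of codimension two, and a set that avoids the codimension-two faces of a fine grid can be deformed into a graph. We show that this obstruction persists until the sausage fills a positive fraction of $M$.

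### 1.3 Main results

**1. A common scale for all higher degrees.** There are constants $0<u_-<u_+<\infty$, depending only on $d$, with the following property. With high probability, $\iota_T$ factors up to homotopy through a graph at $T=u_-|M|r^{2-d}$, and has a right homotopy inverse at $T=u_+|M|r^{2-d}$ (Theorem 5.1). Thus the rate $r^{2-d}$ is attained for every class of every smooth domain, and it is the true rate exactly in degrees $q\ge2$.

**2. Exact laws in degree one.** Let $d\ge4$, and let $T_1^R$ be the first time at which $\iota_T$ is onto on $H_1(\,\cdot\,;R)$. If $b=b_1(M)\ge1$, then
$$T_1^{\mathbb Q}/\Theta\ \Longrightarrow\ \chi_{2b}.$$
If $H_1(M;\mathbb Z)=\mathbb Z$, then
$$\mathbb P\big(T_1^{\mathbb Z}\le t\Theta\big)\longrightarrow e^{-t^2/2}\sum_{k\ge2}\frac{(t^2/2)^k}{k!\,\zeta(k)}.$$
Theorem 7.2 gives the laws over $\mathbb Q$, $\mathbb F_p$ and $\mathbb Z$ for every $M$. Theorem 7.1 identifies the limiting image in every finite quotient of $\pi_1(M)$.

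**3. A separate scale for the fundamental group.** For $d\ge4$, the map $\iota_T$ is onto on $\pi_1$ by a time of order $\Theta^2\log\Theta$. If $\pi_1(M)$ maps onto a free group of rank two, as for a thickened figure eight, this is sharp up to a power of $\log\Theta$ (Theorems 8.1 and 8.2).

The orders of magnitude are as follows.

| | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| $H_1$ | $1$ | $(\log\frac1r)^{1/2}$ | $r^{(4-d)/2}$ |
| nonabelian free $\pi_1$ | $1$ | $(\log\frac1r)^{1+o(1)}$ | $r^{4-d+o(1)}$ |
| $H_q$, $q\ge2$ | $r^{-1}$ | $r^{-2}$ | $r^{2-d}$ |

We do not identify a sharp constant in the last row, and we do not remove the logarithmic gap in the middle row.

### 1.4 Related work

Detection is a form of the homological percolation of Bobrowski and Skraba [2]; see also [3]. For Poisson balls on the torus, they show that all intermediate degrees appear on one scale. Gorski [4] identifies the degree-one threshold for independent samples on a compact manifold, and it is the same for all coefficients. Both features fail for a single trajectory.

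The closest precedents in degree one are the works of Peres and Revelle [5] and Schweinsberg [6, 7]. They obtain Rayleigh limits for loop-erased walk from its long-range self-intersections, and we borrow their decomposition into nearly independent blocks. Schweinsberg [6, Proposition 2.12] also estimates the time of the first noncontractible loop on the four-dimensional discrete torus. The order of $\Theta$ occurs as a critical time in Wiener sausage percolation [8]. Our object is the subgroup that the loops generate.

In degree $d-1$, detection is dual to disconnection of the vacant set. That problem has been studied for random interlacements [9, 10], for walk on the torus [11], and for Brownian interlacements [12]. Connectivity of the vacant set does not exclude cycles of degree $2\le q\le d-2$, and we know of no earlier result for these degrees.

Several of our tools come from elsewhere. The count of dyadic trees follows Ráth [13]. The decomposition in Lemma 3.1 is the island decomposition of [14], which goes back to Gács. The nerve argument is standard in the theory of Urysohn width. The dyadic capacity bound is in the spirit of [17], and Section 8.2 uses the idea of small cancellation for randomly labelled graphs [18]. Laws of large numbers for the capacity of the sausage are due to van den Berg, Bolthausen and den Hollander [15] for $d\ge5$, and to Asselah, Schapira and Sousi [16] for $d=4$.

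### 1.5 Organization

Section 2 collects notation and standard facts. Section 3 contains the deterministic topology, and Section 4 the hitting estimates. Section 5 treats higher degrees. Section 6 computes the rate at which loops close, and Section 7 derives the limit laws. Section 8 treats the fundamental group. Section 9 translates the results into birth radii. Appendix A computes the capacity constant in dimension four.

## 2. Setting and notation

Throughout, $d\ge3$ and $M\subset\mathbb R^d$ is a compact connected domain with $C^\infty$ boundary. The process $X$ has generator $\frac12\Delta$, normal reflection, and an arbitrary starting point. Its stationary law $\mu$ is normalized Lebesgue measure. We write $K^s$ for the closed $s$-neighbourhood of $K$, and $\tau_K$ for the hitting time of $K$.

**Detection times.** Fix $\rho>0$ with $10\rho<\operatorname{reach}(M)$, and let $U$ be the open $10\rho$-neighbourhood of $M$. It deformation retracts onto $M$. For $r<\rho$ we regard $\iota_T$ as the inclusion $\Gamma_T^r\subset U$. The images of the induced maps increase with $T$ and with $r$. We write $T_\alpha$ for the infimum of the times at which a homology class $\alpha$ lies in the image. The times $T_1^R$ and $T_\pi$ are defined in the same way by surjectivity onto $H_1(M;R)$ and $\pi_1(M)$.

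**Constants.** Constants $c,C$ may depend on $M$ and on fixed parameters, but not on $r$ or the starting point. Constants $c_d,C_d$ depend only on $d$. Unless stated otherwise, limits are taken as $r\to0$, and "w.h.p." means with probability tending to one.

**Heat kernel.** Let $p_t$ be the transition density with respect to Lebesgue measure. We use the standard estimates [19, 20]
$$p_t(x,y)\le C_d\,t^{-d/2}e^{Ct-|x-y|^2/4t},\tag{2.1}$$
$$\mathbb P_x\Big(\sup_{s\le t}|X_s-x|\ge R\Big)\le Ce^{-cR^2/t},\tag{2.2}$$
$$\sup_{x,y}\big||M|p_t(x,y)-1\big|\le Ce^{-ct}\qquad(t\ge1).\tag{2.3}$$
The prefactor in (2.1) depends only on $d$. Indeed, extension by reflection in a thin collar gives a Nash inequality on $M$ in which only the coefficient of the lower-order $L^2$ term depends on $M$, and [20, Theorem 3.25] applies.

Our statements are unaffected by Brownian scaling. After shrinking $M$, we may therefore assume
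$$\tfrac12\le|M|p_t(x,y)\le2\qquad(t\ge1).\tag{2.4}$$

**Capacities.** Let $G$ be the Green function of standard Brownian motion $\beta$ in $\mathbb R^d$. Thus $G(x,y)=(2\pi^2)^{-1}|x-y|^{-2}$ when $d=4$. Let $G_\lambda=\int_0^\infty e^{-\lambda t}p_t\,dt$. By (2.1) and (2.3),
$$G_\lambda(x,y)\le C_d|x-y|^{2-d}+C.\tag{2.5}$$
Also $G_\lambda/G\to1$ as $|x-y|\to0$, uniformly on compact subsets of the interior of $M$.

For compact $K$, let $1/\operatorname{cap}K$ be the least $G$-energy of a probability measure on $K$. Define $\operatorname{cap}_\lambda K$ in the same way, using $G_\lambda$ and $K\cap M$. For $K\subset M$ we have [21, Chapters 2 and 4]
$$\operatorname{cap}_\lambda K=\inf\Big\{\int_M\tfrac12|\nabla f|^2+\lambda f^2:\ f\text{ Lipschitz},\ f\ge1\text{ on }K\Big\}.\tag{2.6}$$
The function $x\mapsto\mathbb E_xe^{-\lambda\tau_K}$ is the $G_\lambda$-potential of the equilibrium measure of $K$, whose mass is $\operatorname{cap}_\lambda K$. In particular,
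$$\mathbb E_\mu e^{-\lambda\tau_K}=\frac{\operatorname{cap}_\lambda K}{\lambda|M|}.\tag{2.7}$$

For $d\ge5$, $t^{-1}\operatorname{cap}(\beta[0,t]^1)$ converges in probability, as $t\to\infty$, to a constant $\gamma_d\in(0,\infty)$ [15, (1.17)]. By scaling, for each fixed $h>0$,
$$\operatorname{cap}\big(\beta[0,h]^{2r}\big)/\varepsilon\longrightarrow h\quad\text{in probability}.\tag{2.8}$$
Appendix A proves (2.8) for $d=4$.

**Covers.** A surjection $\pi_1(M)\to\Lambda$ defines connected covers $\hat M\subset\hat U$ with deck group $\Lambda$. The lifted process $\hat X$ has a continuous, strictly positive, $\Lambda$-invariant density $\hat p_t$. If $\Lambda$ is finite, the analogue of (2.3) holds on $\hat M$.

Fix a relatively compact Borel fundamental domain $\Omega\subset\hat M$, start $\hat X$ in $\Omega$, and define $W_t\in\Lambda$ by $\hat X_t\in W_t\Omega$. The Markov property and positivity of $\hat p_1$ give the following fact.

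**(W)** Given $(X_i)_{i\in\mathbb N}$, the increments $W_{i-1}^{-1}W_i$ are independent. Each takes any prescribed value $g$ with probability at least $c(g)>0$.

## 3. Deterministic criteria for detection

### 3.1 Sparse defects

Fix a mesh $h>0$. Put $Q_z=h(z+[-\frac12,\frac12]^d)$ for $z\in\mathbb Z^d$, and $Q(Z)=\bigcup_{z\in Z}Q_z$. Let $\Sigma_z$ be the union of the $(d-2)$-dimensional faces of $Q_z$. Set $\ell_k=4\sqrt d\,100^k$.

A *$0$-tree* rooted at $z$ is the set $\{z\}$. A *$(k+1)$-tree* rooted at $z$ is the union of a $k$-tree rooted at $z$ and a $k$-tree rooted at some $z'$ with $\ell_k<|z-z'|\le10\ell_k$.

A $k$-tree lies within $\ell_k/9$ of its root. Hence the sets $Q_z^h$ from the two halves of a $(k+1)$-tree are at least $h\ell_k/5$ apart. An $n$-tree $\mathcal T$ therefore has $2^n$ points, and for each $z\in\mathcal T$,
$$\sum_{z'\in\mathcal T\setminus\{z\}}\operatorname{dist}(Q_z^h,Q_{z'}^h)^{2-d}\le\sum_{k\ge0}2^k(h\ell_k/5)^{2-d}\le C_dh^{2-d}.\tag{3.1}$$
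The number $N_k$ of $k$-trees with a given root satisfies $N_{k+1}\le(21\ell_k)^dN_k^2$. Taking logarithms and dividing by $2^{k+1}$ gives
$$N_n\le A_d^{2^n}\tag{3.2}$$
for a constant $A_d\ge1$.

**Lemma 3.1 (Avoiding sparse defects).** *Suppose that a finite set $Z\subset\mathbb Z^d$ contains no $n$-tree. For every closed nowhere dense $P\subset\mathbb R^d$, there is a homeomorphism $\phi$ of $\mathbb R^d$ that moves points by at most $h\ell_n$ and satisfies $\phi(P)\cap Q(Z)=\emptyset$. Every component of $Q(Z)$ has diameter at most $2h\ell_n$.*

*Proof.* Take $h=1$. Let $Z_k$ be the set of roots of $k$-trees contained in $Z$, so that $Z=Z_0\supset\dots\supset Z_n=\emptyset$. Two points of $Z_k\setminus Z_{k+1}$ are at distance at most $\ell_k$ or more than $10\ell_k$. Choose a maximal subset $Y_k$ of $Z_k\setminus Z_{k+1}$ with mutual distances exceeding $\ell_k$. The balls $B(y,2\ell_k)$, $y\in Y_k$, cover $Q(Z_k\setminus Z_{k+1})$, and the balls $B(y,4\ell_k)$ are disjoint.

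Any closed nowhere dense set can be moved off all the balls $B(y,3\ell_k)$ by a homeomorphism supported in the balls $B(y,4\ell_k)$. To do so, expand a small ball of its complement inside each of them. Apply this to the successive images of $P$, for $k=n-1,\dots,0$. The steps after step $k$ move points by at most $8\sum_{j<k}\ell_j<\ell_k$. The final image thus avoids every $B(y,2\ell_k)$, and the total displacement is less than $\ell_n$.

Suppose that a component of $Q(Z)$ contains two points more than $2\ell_n$ apart, and let $P$ be their bisecting hyperplane. The preimage of the component under $\phi$ is connected, misses $P$, and has points on both sides of $P$. This is impossible. ∎

**Proposition 3.2 (Graphs and sections).** *Let $S\subset M^\rho$ be compact, and let $h\ell_n$ be small enough in terms of $M$.*

*(i) If $Z=\{z:S\cap\Sigma_z\ne\emptyset\}$ contains no $n$-tree, then the inclusion $S\subset U$ is homotopic to a map that factors through a finite graph.*

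*(ii) If $Z=\{z:Q_z\subset M,\ Q_z\not\subset S\}$ contains no $n$-tree, then the inclusion has a right homotopy inverse.*

*Proof.* (i) Cover $S$ by its nonempty intersections with the components of $Q(Z)$ and with the cubes $Q_z$, $z\notin Z$. These compact sets have diameter at most $2h\ell_n$.

No three of them have a common point. A point of $S$ on the $(d-2)$-skeleton of the grid lies only in cubes indexed by $Z$, and so in only one of the sets. Any other point lies in at most two cubes.

Enlarge the sets slightly to an open cover with the same property. Take a subordinate partition of unity $(\chi_i)$ and a point $x_i$ in each set. The map $x\mapsto\sum_i\chi_i(x)x_i$ factors through the nerve, which is a graph. It moves points by $O(h\ell_n)$, so the straight-line homotopy to the inclusion stays in $U$.

(ii) A compact connected triangulated $d$-manifold with nonempty boundary collapses onto a subcomplex of dimension at most $d-1$. Using a collar, we get a compact nowhere dense set $P\subset\operatorname{int}M$ whose inclusion in $U$ is a homotopy equivalence. Take $\phi$ from Lemma 3.1. Every cube meeting $\phi(P)$ lies in $M$ and is not indexed by $Z$, so $\phi(P)\subset S$. The map $\phi|_P$ is homotopic in $U$ to the inclusion of $P$, again by straight lines. ∎

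### 3.2 Contacts and their labels

A *contact* is a pair of times $s\le t$ with $|X_s-X_t|\le2r$. In a cover with group $\Lambda$, let $\hat B_t$ be the lift through $\hat X_t$ of the closed ball of radius $r$ about $X_t$. The *$\Lambda$-label* of a contact is the unique $g\in\Lambda$ with $\hat B_t\cap g\hat B_s\ne\emptyset$. The word *label* alone refers to the universal cover.

The label is the class of the loop that follows $X$ up to time $t$, goes straight to $X_s$, and returns along $X$ to $X_0$.

**Lemma 3.3 (Labels generate the image).** *The image of $\pi_1(\Gamma_T^r,X_0)$ in $\Lambda$ is the subgroup $H$ generated by the $\Lambda$-labels of contacts in $[0,T]$. If $\hat S=\bigcup_{t\le T}\hat B_t$, then $H\hat S$ is open and closed in the preimage of $\Gamma_T^r$, and it meets $gH\hat S$ only when $g\in H$.*

*Proof.* The loop describing a label lies in $\Gamma_T^r$, so $H$ is contained in the image. The preimage of $\Gamma_T^r$ is the locally finite union of the compact sets $g\hat S$. If $g\hat S$ meets $g'\hat S$, then $g^{-1}g'$ is a label or the inverse of one. This proves the second assertion. A lifted loop starting at $\hat X_0$ therefore stays in $H\hat S$, and its endpoint $g\hat X_0$ has $g\in H$. ∎

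Balls of radius $10\rho$ centred in $M$ lie in $U$. This gives two local facts.

**(L1)** A contact $(s,t)$ with $X[s,t]\subset B(X_s,5\rho)$ has trivial label.

**(L2)** If $I,J$ are intervals and $X(I),X(J)$ have diameter at most $\rho$, then all contacts in $I\times J$ have the same label.

Contacts and labels between two different lifted paths are defined in the same way, and (L2) still holds. Whether all their contacts have the same label does not depend on the chosen lifts.

**Lemma 3.4 (Polygons in a tree).** *If a closed polygon in a simplicial tree has $n$ geodesic sides, any two of which share at most $D$ edges, then its perimeter is at most $4nD$.*

*Proof.* By cancelling backtracks one at a time, we write the polygon as the image of the contour of a finite plane tree. The contour traverses each edge of this tree twice. Sides do not backtrack, so every leaf is a corner of the polygon. The corners and branch points therefore cut the plane tree into at most $2n$ segments.

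Each traversal of a segment lies within one side. Its two traversals lie in different sides, because a geodesic does not repeat an edge. Hence each segment has length at most $D$. ∎

## 4. Hitting and capacity estimates

**Lemma 4.1 (Hitting a compact set).** *Let $K\subset M$ be compact and $x\in M$.*

*(i) We have $\mathbb P_\mu(\tau_K\le1)\le3\operatorname{cap}_1K/|M|$, and*
$$\frac{\operatorname{cap}_1K}{4|M|}\le\mathbb P_x\big(X[1,2]\cap K\ne\emptyset\big)\le\frac{6\operatorname{cap}_1K}{|M|}.$$

*(ii) If $x\notin K$, then $\mathbb P_x(\tau_K\le2)\le e^2\operatorname{cap}_1K\,\sup_{y\in K}G_1(x,y)$.*

*(iii) For fixed $\lambda$, $c\operatorname{cap}K\le\operatorname{cap}_\lambda K\le C\operatorname{cap}K$. The ratio of the two capacities tends to one if $\operatorname{cap}K\to0$ while $K$ stays in a fixed compact subset of $\operatorname{int}M$.*

*Proof.* Stationarity and a union bound over unit intervals give
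$$e^{-1}\mathbb P_\mu(\tau_K\le1)\le\mathbb E_\mu e^{-\tau_K}\le(1-e^{-1})^{-1}\mathbb P_\mu(\tau_K\le1).$$
With (2.7) and (2.4), this proves (i). The equilibrium representation of $\mathbb E_xe^{-\tau_K}$ proves (ii).

The lower bound in (iii) follows from (2.5). The upper bound follows from (2.6), since $\int_Mf^2\le C\int_{\mathbb R^d}|\nabla f|^2$ for compactly supported $f$ by the Sobolev inequality. Finally, on a compact subset of the interior, $|G_\lambda-G|\le\eta G+C_\eta$ for each $\eta>0$. Comparing least energies gives
$$|1/\operatorname{cap}_\lambda K-1/\operatorname{cap}K|\le\eta/\operatorname{cap}K+C_\eta,$$
which proves the last assertion. ∎

**Lemma 4.2 (Capacity of a piece of sausage).** *Let $d\ge4$. For small $r$, $r\le h\le2$, $p\ge1$ and every starting point,*
$$\big\|\operatorname{cap}(X[0,h]^{2r})\big\|_{L^p}\le Cp^{d/2}h\varepsilon .$$

*Proof.* Let $K=X[0,h]^{2r}$, and let $n_k$ be the number of half-open dyadic cubes of side $2^{-k}$ that meet $K$. Consider those $k$ with $r\le2^{-k}\le\sqrt r$. Split $[0,h]$ into at most $2h4^k$ intervals $I$ of length at most $4^{-k}$. Each contributes at most $C(1+2^k\operatorname{diam}X(I))^d$ cubes. By (2.2), $\|n_k\|_{L^p}\le Cp^{d/2}h4^k$.

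The kernel $G(x,y)$ is at least $c\sum2^{k(d-2)}$, where the sum runs over the $k$ for which $x$ and $y$ share a cube. By Cauchy–Schwarz,
$$1/\operatorname{cap}K\ge c\sum_k2^{k(d-2)}/n_k .$$
For $d\ge5$, keep only the largest $k$. For $d=4$, keep all $j\asymp\log(1/r)$ values. The inequality between harmonic and arithmetic means then gives $\operatorname{cap}K\le Cj^{-2}\sum_k4^{-k}n_k$. In both cases the bound on $n_k$ finishes the proof. ∎

## 5. Detection in higher degrees

**Theorem 5.1 (From a graph to the whole homotopy type).** *For each $d\ge3$ there are $0<u_-<u_+<\infty$ such that, for every $M$ and all sufficiently small $r$, each of the following holds with probability at least $1-\exp(-r^{-1/14})$.*

*(i) At $T=u_-|M|r^{2-d}$, the map $\iota_T$ factors up to homotopy through a finite graph.*

*(ii) At $T=u_+|M|r^{2-d}$, the map $\iota_T$ has a right homotopy inverse.*

*On these two events, every nonzero $\alpha\in H_q(M)$ with $q\ge2$, with any coefficients, satisfies*
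$$u_-|M|r^{2-d}\le T_\alpha\le u_+|M|r^{2-d}.$$

*Proof.* Put $n=\lfloor\frac12\log_{100}(1/r)\rfloor$. In both parts the mesh $h$ is a constant multiple of $r$, so $h\ell_n\to0$. On the scale of an $n$-tree, (2.5) then gives $G_1(x,y)\le C_d|x-y|^{2-d}$.

Let $Z$ be the relevant set in Proposition 3.2, with $S=\Gamma_T^r$. It suffices to prove, for every $n$-tree $\mathcal T$,
$$\mathbb P(\mathcal T\subset Z)\le C_d(eA_d)^{-2^n}.\tag{5.1}$$
Indeed, there are at most $Cr^{-d}$ possible roots. By (3.2), $Z$ then contains an $n$-tree with probability at most $Cr^{-d}e^{-2^n}$. This is small enough because $\log2/(2\log100)>1/14$.

*Part (i).* Let $h=Jr$, with $J\ge2$ to be chosen, and put $K_z=\Sigma_z^r\cap M$. If $\mathcal T\subset Z$, the path visits every $K_z$ with $z\in\mathcal T$. In (2.6) take
$$f(x)=\min\Big\{1,\ \frac{\log_+\big(h/\operatorname{dist}(x,\Sigma_z)\big)}{\log J}\Big\}.$$
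Since $|\Sigma_z^s|\le C_dh^{d-2}s^2$ for $s\le h$, we obtain for small $r$
$$\operatorname{cap}_1K_z\le C_dh^{d-2}/\log J .$$
By Lemma 4.1(ii) and (3.1), a path started in one of the sets $K_z$, $z\in\mathcal T$, visits another within unit time with probability at most $\theta=C_d/\log J$. Put $a=(e^2A_d)^2$, and fix $J=J(d)$ so that $a\theta\le\frac12$.

Let $V_j$ be the number of these sets visited during $[j,j+1]$. The strong Markov property gives $\mathbb P_x(V_0\ge k)\le\theta^{k-1}\mathbb P_x(V_0\ge1)$, and hence
$$\mathbb E_xa^{V_0}\le1+2a\,\mathbb P_x(V_0\ge1).$$
Let $(\mathcal F_t)$ be the filtration of $X$. By Lemma 4.1(i), for $j\ge1$,
$$\mathbb E\big[a^{V_j}\mid\mathcal F_{j-1}\big]\le\exp\big(C_d\,a\,2^nh^{d-2}/|M|\big).$$
Since $V_{j-2}$ is $\mathcal F_{j-1}$-measurable, this bound can be iterated along the even indices and along the odd indices $j\le T$. If all the sets are visited, one of the two sums of the $V_j$ is at least $2^{n-1}$. Therefore
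$$\mathbb P(\mathcal T\subset Z)\le2(1+2a)\,(e^2A_d)^{-2^n}\exp\big(C_d\,aJ^{d-2}u_-2^n\big).$$
A small choice of $u_-=u_-(d)$ gives (5.1).

*Part (ii).* Let $h=r/\sqrt d$, so that every cube visited by the path lies in $\Gamma_T^r$. If $\mathcal T\subset Z$, then $K=Q(\mathcal T)$ lies in $M$ and is not visited. By (3.1), the uniform probability measure on $K$ has $G_1$-energy at most $C_d2^{-n}h^{2-d}$. Applying Lemma 4.1(i) on successive intervals of length two gives
$$\mathbb P(\mathcal T\subset Z)\le\big(1-c_d2^nh^{d-2}/|M|\big)^{\lfloor T/2\rfloor}\le\exp(-c_du_+2^n).$$
A large choice of $u_+=u_+(d)$ gives (5.1).

The bounds on $T_\alpha$ follow because a graph has no homology in degrees $q\ge2$. ∎

## 6. The rate of contacts

In this section and the next, $d\ge4$. We write $Y,Y',Y''$ for independent stationary copies of $X$. A *cell* is a square $[a,a+1]\times[b,b+1]$ with $a,b\in\mathbb N$.

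### 6.1 Independent paths

**Proposition 6.1 (Contact rate).** *For fixed $s,t>0$,*
$$\mathbb P\big(\operatorname{dist}(Y[0,s],Y'[0,t])\le2r\big)=(st+o(1))\,\Theta^{-2}.$$
*If $[0,s]\times[0,t]$ is divided into finitely many fixed rectangles, the probability that two of them contain contacts is $o(\varepsilon)$.*

*Proof.* Let $K=Y[0,s]^{2r}$. We show that, for every $\lambda>0$,
$$\mathbb E\operatorname{cap}_\lambda K/\varepsilon\to s.\tag{6.1}$$
By (2.7), the law of the hitting time of $K$ by $Y'$, multiplied by $\Theta^2$, then has Laplace transform tending to $s/\lambda$. The continuity theorem for Laplace transforms gives the first assertion.

Divide $[0,s]$ into $k$ equal intervals $I_j$. Call $I_j$ *interior* if $Y(I_j)$ misses $\partial M$. Each interval fails to be interior with the same probability $\delta_k$, and $\delta_k\to0$ as $k\to\infty$.

On an interior interval, $Y$ is a translate of its driving Brownian motion. Let $I\subset I_j$ be a fixed interval. By (2.8) and Lemma 4.1(iii),
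$$\operatorname{cap}_\lambda(Y(I)^{2r})/\varepsilon\to|I|$$
in probability on the event that $I_j$ is interior. By Lemma 4.2, the left side has $L^2$ norm at most $C|I|$. Subadditivity of capacity and Cauchy–Schwarz now give
$$\limsup\mathbb E\operatorname{cap}_\lambda K/\varepsilon\le s+Cs\,\delta_k^{1/2}.$$

For the lower bound, let $I_j'$ be the closed interval concentric with $I_j$ of length $(1-1/k)|I_j|$. By the Markov property, (2.1) and Lemmas 4.1 and 4.2, two of the sets $Y(I_j')$ come within $2r$ of each other with probability at most $C_k\varepsilon$. These sets are therefore almost surely disjoint, and $G_\lambda$ is bounded between small neighbourhoods of them.

Add the equilibrium measures of the sets $Y(I_j')^{2r}$ over the interior $I_j$. If the sum has mass $m_r$, its energy is at most $m_r+O(m_r^2)$, with a random constant independent of $r$. Hence $\operatorname{cap}_\lambda K\ge m_r/(1+O(m_r))$. Fatou's lemma gives
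$$\liminf\mathbb E\operatorname{cap}_\lambda K/\varepsilon\ge s(1-1/k)(1-\delta_k).$$
Letting $k\to\infty$ proves (6.1).

Finally, let $N$ count the rectangles that contain contacts. By the first assertion and stationarity, both $\mathbb EN$ and $\mathbb P(N\ge1)$ equal $(st+o(1))\Theta^{-2}$. Thus $\mathbb P(N\ge2)\le\mathbb EN-\mathbb P(N\ge1)=o(\varepsilon)$. ∎

**Lemma 6.2 (Long blocks).** *Let $m=m(r)\ge1$ be an integer with $m^2\varepsilon\to0$, and run $Y,Y',Y''$ on $[0,m]$.*

*(i) $Y$ and $Y'$ have a contact with probability $(1+o(1))m^2\Theta^{-2}$.*

*(ii) They have two contacts with different labels with probability $o(m^2\varepsilon)$.*

*(iii) $Y$ has contacts with both $Y'$ and $Y''$ with probability at most $Cm^4\varepsilon^2$.*

*Proof.* Let $N$ count the cells containing contacts between $Y$ and $Y'$. Then $\mathbb EN=(1+o(1))m^2\Theta^{-2}$. By Proposition 6.1, two distinct cells that touch both contain contacts with probability $o(\varepsilon)$.

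Consider cells $(a,b)$ and $(a',b')$ that do not touch. By symmetry, assume $b'\ge b+2$. Condition on $Y$, and use the Markov property of $Y'$ at time $b'-1$ together with Lemma 4.1. The probability that both cells contain contacts is at most
$$C\,\mathbb E\big[\operatorname{cap}(Y[a,a+1]^{2r})\operatorname{cap}(Y[a',a'+1]^{2r})\big]\le C\varepsilon^2.$$
Hence $\mathbb EN(N-1)\le o(m^2\varepsilon)+Cm^4\varepsilon^2=o(m^2\varepsilon)$. This proves (i) and reduces (ii) to a single cell.

Divide that cell into $k^2$ equal squares. By (L2), two different labels require either contacts in two squares, or a contact involving a path piece of duration $1/k$ and diameter more than $\rho$. The first event has probability $o(\varepsilon)$. The second has probability at most
$$Ck\,\mathbb E\big[\operatorname{cap}(Y[0,\tfrac1k]^{2r});\ \operatorname{diam}Y[0,\tfrac1k]>\rho\big]\le C\varepsilon e^{-ck},$$
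by Cauchy–Schwarz, Lemma 4.2 and (2.2). Letting $k\to\infty$ proves (ii).

For (iii), condition on $Y$. The probability is at most $\mathbb E(Cm\operatorname{cap}Y[0,m]^{2r})^2\le Cm^4\varepsilon^2$. ∎

### 6.2 A single path

**Lemma 6.3 (Nontrivial contacts are rare).** *For every starting point and every cell, the probability that the cell contains a contact of $X$ with nontrivial label is at most $C\varepsilon$.*

*Proof.* If $b\ge a+2$, apply the Markov property at time $b-1$ and Lemmas 4.1 and 4.2. Otherwise, the Markov property at time $a$ reduces the claim to contacts in $[0,2]$.

Put $\sigma_0=0$. Let $\sigma_{j+1}$ and $\sigma_j'$ be the first times after $\sigma_j$ at which the path is at distance $\rho$ and $4\rho$, respectively, from $X_{\sigma_j}$. Let
$$K_j=X[\sigma_j,\ \sigma_{j+1}\wedge(\sigma_j+2)]^{2r}.$$
Suppose that a contact $(s,t)$ has nontrivial label and $s\in[\sigma_j,\sigma_{j+1}]$. By (L1), $\sigma_j'\le t$. The path thus hits $K_j$ within time two after $\sigma_j'$, starting at distance at least $\rho$ from $K_j$.

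By Lemma 4.1(ii), Lemma 4.2 and the strong Markov property, this has probability at most $C\varepsilon\,\mathbb P(\sigma_j\le2)$. The sum of $\mathbb P(\sigma_j\le2)$ over $j$ is bounded, by (2.2). ∎

## 7. Limit laws in degree one

Fix $t>0$, let $T=T(r)$ satisfy $T/\Theta\to t$, and let $N$ be Poisson with mean $t^2/2$.

### 7.1 Finite quotients

**Theorem 7.1 (The image in a finite quotient).** *Let $\pi_1(M)\to\Lambda$ be a surjection onto a finite group. The image of $\pi_1(\Gamma_T^r)$ in $\Lambda$ converges in law to $\langle g_1,\dots,g_N\rangle$, where the $g_i$ are independent, uniform on $\Lambda$, and independent of $N$.*

*Proof.* Put $m=\lfloor\Theta^{1/2}\rfloor$, $m'=\lfloor\Theta^{1/4}\rfloor$ and $n=\lfloor T/(m+m')\rfloor$. Define the *blocks*
$$I_i=[\,i(m+m')-m,\ i(m+m')\,],\qquad1\le i\le n.$$
Among the cells with $a\le b\le T$, only $O(\Theta^{7/4})$ lie in no product $I_i\times I_j$ with $i<j$. By Lemma 6.3, w.h.p. none of these contains a contact with nontrivial label. By Lemma 3.3, only contacts between different blocks then matter.

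Each block is preceded by a gap of length $m'$. By (2.3) on the finite cover, the lifted paths on the blocks are within total variation distance $Cne^{-cm'}\to0$ of independent stationary paths. We work with the latter. By Lemma 6.2(ii), w.h.p. each pair of blocks in contact has a single label in $\pi_1(M)$.

Let $\xi_{ijg}$ indicate that blocks $i<j$ are in contact, have a single label, and have $\Lambda$-label $g$. Translating the $j$th lifted path by a deck transformation preserves the joint law. Hence Lemma 6.2 gives
$$\mathbb E\xi_{ijg}=(1+o(1))\,m^2\Theta^{-2}/|\Lambda| .$$

Call two indicators neighbours if they involve a common block. Each indicator is independent of the family of its non-neighbours. By [22, Theorem 2], the total variation distance from $(\xi_\alpha)$ to independent Poisson variables with the same means is at most a universal constant times
$$\sum_{\alpha\sim\alpha'}\mathbb E\xi_\alpha\,\mathbb E\xi_{\alpha'}+\sum_{\alpha\sim\alpha',\ \alpha\ne\alpha'}\mathbb E\,\xi_\alpha\xi_{\alpha'} .$$
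By Lemma 6.2(iii), this is $O(n^3m^4\varepsilon^2)=O(1/n)$. The sum of the means tends to $t^2/2$, and the theorem follows. ∎

We record what else the proof gives. Let $\nu$ be the number of pairs of blocks in contact. Then w.h.p. the image in $\pi_1(M)$ is generated by $\nu$ labels, one for each pair. The number $\nu$ and the $\Lambda$-labels converge jointly to $N$ and $g_1,\dots,g_N$. The pairs of blocks themselves are asymptotically independent and uniform.

### 7.2 Dependence on the coefficients

Put $b=\dim H_1(M;\mathbb Q)$ and $b_p=\dim H_1(M;\mathbb F_p)$. The probability that $k$ independent uniform vectors span $\mathbb F_p^{b_p}$ is
$$\omega_p(k)=\prod_{j=0}^{b_p-1}(1-p^{\,j-k}).$$

**Theorem 7.2 (Detection of first homology).** *For $d\ge4$ and $t>0$,*
$$
\begin{aligned}
\mathbb P\big(T_1^{\mathbb F_p}\le t\Theta\big)&\to\mathbb E\,\omega_p(N),\\
\mathbb P\big(T_1^{\mathbb Q}\le t\Theta\big)&\to\mathbb P(N\ge b),\\
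\mathbb P\big(T_1^{\mathbb Z}\le t\Theta\big)&\to\mathbb E\prod_{p\text{ prime}}\omega_p(N).
\end{aligned}
$$

For $b\ge1$ the second limit is $\mathbb P(\chi_{2b}\le t)$. If also $H_1(M;\mathbb Z)$ has no torsion, then $\prod_p\omega_p(k)$ equals $\prod_{j=k-b+1}^k\zeta(j)^{-1}$ for $k>b$, and vanishes otherwise.

*Proof.* The limits are continuous in $t$, so it suffices to compute the probability of surjectivity at time $T$. The image in $H_1(M;R)$ is the $R$-span of the labels. Theorem 7.1 with $\Lambda=H_1(M;\mathbb F_p)$ gives the first limit.

Write $H=H_1(M;\mathbb Z)$, and identify $H/\text{torsion}$ with $\mathbb Z^b$. Rational surjectivity requires $\nu\ge b$, up to an event of vanishing probability. It is implied by surjectivity onto $\mathbb Z^b/p\mathbb Z^b$. Applying Theorem 7.1 to this group and letting $p\to\infty$ gives the second limit.

A subgroup equals $H$ exactly when it maps onto $H/pH=H_1(M;\mathbb F_p)$ for every prime $p$. Taking $\Lambda=\prod_{p\le P}H/pH$, we get
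$$\mathbb P\big(\nu=k,\ \text{onto modulo every }p\le P\big)\to\mathbb P(N=k)\prod_{p\le P}\omega_p(k).$$
Letting $P\to\infty$ gives the upper bound in the third limit.

For the lower bound we must control large primes. They impose no condition if $b=0$. If $b\ge1$ and $k\le b$, the infinite product vanishes. So fix $k>b\ge1$. Let $E_P\subset(\mathbb Z^b)^k$ be the set of $k$-tuples that fail to span modulo some prime $p>P$. On $\{\nu=k\}$, let $w$ list the $\mathbb Z^b$-labels of the pairs of blocks in contact. It remains to prove
$$\lim_{P\to\infty}\limsup_{r\to0}\mathbb P(\nu=k,\ w\in E_P)=0.\tag{7.1}$$

*Step 1: the sieve.* Ekedahl's sieve [23, Lemma 5.1] states the following. If two integer polynomials are relatively prime over $\mathbb Q$, then the integer points at which their values share a prime factor larger than $P$ have upper density tending to zero as $P\to\infty$. Apply this, in each orthant, to two different maximal minors of a $b\times k$ matrix of indeterminates. It gives
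$$e_P:=\limsup_{R\to\infty}R^{-bk}\,\big|E_P\cap[-R,R]^{bk}\big|\longrightarrow0\qquad(P\to\infty).$$

*Step 2: two estimates on the $\mathbb Z^b$-cover.* By (W), the conditional law of each increment of $W$ gives mass at least $c$ to $0$ and to each basis vector. Its characteristic function is therefore at most $e^{-c|\theta|^2}$ in modulus on $[-\pi,\pi]^b$. Fourier inversion and (2.4) give
$$\hat p_j\le Cj^{-b/2},\qquad j=1,2,\dots\tag{7.2}$$

There is a harmonic function $\varphi:\hat M\to\mathbb R^b$ with Neumann boundary condition and $\varphi(vx)=v+\varphi(x)$ for $v\in\mathbb Z^b$. To construct it, start from any smooth equivariant function and correct it by solving a Neumann problem on $M$. The divergence theorem supplies the compatibility condition. The martingale $\varphi(\hat X_s)$ has quadratic variation at most $Cs$ and stays within $C$ of $W_s$. Hence
$$\mathbb E\sup_{s\le T}|W_s|^2\le CT.\tag{7.3}$$

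*Step 3: a first-moment bound.* Fix $\eta>0$. The $\mathbb Z^b$-label of a contact $(s,s')$ is within $C$ of $W_{s'}-W_s$. By (7.3) and the remarks after Theorem 7.1, we can choose $K$ and $\delta>0$ so that the following hold with probability at least $1-\eta-o(1)$:

- All $W_s$, $s\le T$, and all $\mathbb Z^b$-labels lie in $[-R,R]^b$, where $R=K\sqrt\Theta$.
- Each pair of blocks in contact has a single label.
- The $2\nu$ blocks involved are distinct, and are at distance at least $\delta\Theta$ from each other and from time $0$.

Fix $k$ pairs of blocks with this separation. Describe the lifted path on each block by its projection to $M$ and its initial sheet in $\mathbb Z^b$. By (7.2) and the Markov property, their joint law is at most $C\Theta^{-bk}$ times a product measure. Under that measure the $2k$ projections are independent and stationary, and each sheet has counting measure.

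All $k$ pairs of projections are in contact with probability at most $(Cm^2\varepsilon)^k$. Given the projections, the label of a pair is the difference of its two sheets plus a constant. So at most $(2R+1)^{bk}|E_P\cap[-R,R]^{bk}|$ choices of sheets contribute. Summing over at most $n^{2k}$ choices of blocks gives
$$\limsup_{r\to0}\mathbb P(\nu=k,\ w\in E_P)\le\eta+Ce_P,$$
with $C$ independent of $P$. Letting $P\to\infty$ and then $\eta\to0$ proves (7.1). ∎

## 8. Detection of the fundamental group

A subgroup of a nilpotent group that maps onto the abelianization is the whole group. So $T_\pi=T_1^{\mathbb Z}$ when $\pi_1(M)$ is nilpotent, and Theorem 7.2 gives its law. In general $T_\pi$ can be much larger.

### 8.1 Upper bound for every domain

**Theorem 8.1 (Upper bound).** *If $d\ge4$, then $T_\pi/(\Theta^2\log\Theta)$ is tight as $r\to0$. If $d=3$, then $\sup_rT_\pi<\infty$ almost surely.*

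*Proof.* Fix concentric open balls $D'\Subset D\Subset\operatorname{int}M$. We first build a connected part of the sausage inside $D$ with substantial capacity. We then attach generators to it.

*Step 1: growth, for $d\ge4$.* An *attempt* lasts two units of time. It succeeds if the path stays in $D$ during the first unit and in $D'$ during the second. From any point within $r$ of $D'$, it succeeds with probability at least $c$. Given the past and success, the law of the second piece is at most $C$ times that of a Brownian path started uniformly in $D'$.

Put $A_0=\overline{D'}$. Given $A_k$, wait until $X$ hits it and make an attempt, repeating until one succeeds. Let $Y_{k+1}$ be the trace of the second piece of the successful attempt, and put $A_{k+1}=Y_1^r\cup\dots\cup Y_{k+1}^r$. For $k\ge1$, the set $A_k$ lies in a connected subset of the intersection of the sausage with $D$.

Let $\nu_i$ be the occupation measure of the $i$th piece, convolved with the uniform law on the sphere of radius $r$. Its expected energy is at most
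$$C\int_0^1\min(r^{2-d},u^{1-d/2})\,du\le C/\varepsilon .$$
For $i<j$, the conditional mean of $\nu_j$ given $\nu_i$ has bounded density. So the expected mutual energy is at most $C$. Averaging $\nu_1,\dots,\nu_k$ gives
$$\mathbb E[1/\operatorname{cap}A_k]\le C\big(1+1/(k\varepsilon)\big).$$

By Lemma 4.1, the conditional expected time from $A_k$ to $A_{k+1}$ is at most $C/\operatorname{cap}A_k$. Thus $A=A_{\lceil1/\varepsilon\rceil}$ is complete after an expected time at most $C\varepsilon^{-1}\log(1/\varepsilon)$, and $\mathbb E[1/\operatorname{cap}A]\le C$.

*Step 2: attaching generators.* Work in the universal cover, with the notation of Lemma 3.3. By connectedness, some lift $\hat D$ of $D$ contains a lift $\hat A\subset H\hat S$ of $A$. Let $g_1,\dots,g_s$ generate $\pi_1(M)$, and put $g_0=1$.

Brownian motion started uniformly in $D'$ hits $A$ within unit time, before leaving $D$, with probability at least $c\operatorname{cap}A$. This follows from the second-moment method: the additive functional of the equilibrium measure of $A$, stopped at that time, has mean at least $c\operatorname{cap}A$ and second moment at most $C\operatorname{cap}A$.

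Suppose that $\hat X$ is currently in $v\Omega$. By the preceding bound and positivity of $\hat p_1$, it visits all of $vg_0\hat A,\dots,vg_s\hat A$ in the next $2(s+1)$ units of time with probability at least $(c\operatorname{cap}A)^{s+1}$. By Lemma 3.3, the image then contains every $vg_i$, and so is the whole group. Repeating this trial shows that the additional time is tight.

For $d=3$, apply Step 2 with $A=Y_1$. This set does not depend on $r$. It has positive capacity almost surely, since its occupation measure has finite expected energy. ∎

### 8.2 Lower bound for free quotients

**Theorem 8.2 (Lower bound).** *Let $d\ge4$, and suppose that $\pi_1(M)$ maps onto the free group $F$ of rank two. Then w.h.p.*
$$T_\pi\ge\Theta^2(\log\Theta)^{-3d-53}.$$
*In particular, $\log T_\pi/\log\Theta\to2$ in probability.*

The proof shows that long stretches of the path cannot cancel each other in $F$. Producing a generator therefore requires a chain of contacts joined by short stretches, and such chains are unlikely.

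*Proof.* Put $L=\log(1/\varepsilon)$ and
$$T=\lfloor\varepsilon^{-1}L^{-3d-52}\rfloor,\qquad\Delta=L^7,\qquad D=L^{15},\qquad\ell=L^{17},\qquad k_0=\lceil L\rceil .$$
We show that w.h.p. the image in $F$ at time $T$ is a proper subgroup. By Lemma 6.3, w.h.p. no contact with nontrivial label involves a time in $[0,1]$. By Lemma 3.3 and (2.4), we may therefore assume that $X$ is stationary. We work in the $F$-cover. Write $|g|$ for word length and $[g,g']$ for geodesics in the Cayley tree.

*Step 1: four properties that hold w.h.p.*

**(a)** $\operatorname{cap}(X[i,i+1]^{2r})\le L^d\varepsilon$ for all integers $i<T$.

**(b)** $\operatorname{diam}X[s,s+L^{-6}]\le L^{-2}$ for all $s\le T$. Consequently $|W_s^{-1}W_t|\le\Delta$ when $s,t\le T$ and $|s-t|\le1$.

**(c)** $|W_i^{-1}W_j|\ge c|i-j|$ for all integers $i,j\le T$ with $|i-j|\ge D$.

**(d)** For $g\ne1$ and integers $s,t,s',t'\le T$, the geodesics $[W_s,W_t]$ and $g[W_{s'},W_{t'}]$ share at most $D$ edges.

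Property (a) follows from Lemma 4.2 with $p=L$. The first part of (b) follows from (2.2). The second part follows because $W$ changes by a word of bounded length while $X$ stays in a ball of radius $\rho$.

Convolution by the uniform law on the two generators and their inverses has norm $\sqrt3/2$ on $\ell^2(F)$ [24]. By (W), each conditional increment law therefore has convolution norm at most some $\vartheta<1$. Hence, for integers $p<q$ and every $g\in F$,
$$\mathbb P\big(W_p^{-1}W_q=g\mid(X_i)_{i\in\mathbb N},\ \text{increments outside }[p,q]\big)\le\vartheta^{q-p}.\tag{8.1}$$
A ball of radius $R$ in $F$ has at most $2\cdot3^R$ elements. A union bound gives (c).

Suppose that (b) holds and (d) fails. Every vertex of $[W_s,W_t]$ is within $\Delta$ of some $W_i$, and likewise for the other geodesic. Apply this to the two ends of the common segment. We find integers $i<j$ and $i',j'$ in $[0,T]$, with $j-i\ge D/\Delta-2$, and words $e,e'$ of length at most $2\Delta$, such that
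$$W_i\,e\,W_{i'}^{-1}=W_j\,e'\,W_{j'}^{-1}\ne1.\tag{8.2}$$

Fix these times and words. Choose an interval $[p,q]\subset[i,j]$ with integer endpoints and length at least $L^8/4$, whose interior contains neither $i'$ nor $j'$. Condition as in (8.1), and put $u=W_q$. According to the positions of $i'$ and $j'$, equation (8.2) takes one of the forms
$$u=v,\qquad uwu=v,\qquad uwu^{-1}=v\ne1,$$
where $v$ and $w$ are known.

The second equation reads $(uw)^2=vw$. It has at most one solution, because roots in $F$ are unique. The solutions of the third, if any, form a coset of a cyclic group, so at most $4T\Delta+1$ of them have length at most $T\Delta$. By (b), $|u|\le T\Delta$. Thus (8.1) bounds the total probability by
$$CT^5\Delta\,3^{4\Delta}\,\vartheta^{L^8/4}\to0 .$$
This proves (d).

*Step 2: surjectivity forces short arcs.* A *chain* of length $k$ consists of distinct elements $g_0,\dots,g_k\in F$ and times $s_i,t_i\in[0,T]$ such that
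$$g_{i-1}\hat B_{t_{i-1}}\cap g_i\hat B_{s_i}\ne\emptyset,\qquad1\le i\le k.$$
Its $i$th *arc* is the path from time $s_i$ to time $t_i$, which may run backwards. The chain is *short* if every arc has duration at most $\ell$.

Suppose that the image is $F$, and let $g$ be a free generator. By Lemma 3.3, a sequence of successively intersecting translates of $\hat S$ leads from $\hat S$ to $g\hat S$. A shortest such sequence gives a chain with $k\ge1$, $g_0=1$, $g_k=g$ and $s_0=t_k=0$.

By (b), the $k+1$ geodesics $g_i[W_{\lfloor s_i\rfloor},W_{\lfloor t_i\rfloor}]$ can be joined into a closed polygon by $k+1$ further sides of length at most $2\Delta+C$. The $g_i$ are distinct, so by (d) any two sides share at most $D$ edges. Lemma 3.4 and (c) give
$$\sum_{i=0}^k|t_i-s_i|\le C(k+1)D.$$

If $k<k_0$, then $t_0\le\ell$. A contact with nontrivial label then involves a time in $[0,\ell]$, which has probability at most $C\ell T\varepsilon\to0$. If $k\ge k_0$, some $k_0+1$ consecutive arcs have total duration at most $Ck_0D\le\ell$. It therefore remains to exclude short chains of length $k_0$.

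*Step 3: short chains are unlikely.* A *window* is a subinterval of $[0,T]$ with integer endpoints and length at most $13\ell$. There are at most $CT\ell$ windows. By (2.4), the law of $X$ on $j$ windows at mutual distance at least one is at most $2^j$ times that of independent stationary paths.

Under (a), the $2r$-neighbourhood of the path on one or two windows has capacity at most $26\ell L^d\varepsilon$. A stationary path on a window hits a given set of that capacity with probability at most
$$\theta=C\ell^2L^d\varepsilon .$$
Put $\xi=CT\ell\theta$, with $C$ large. Our choice of $T$ gives $\xi\le CL^{-2d-1}$.

Call two arcs of a short chain *close* if their time intervals are within $10\ell$ of each other. If no two arcs are close, the arcs lie in $k_0+1$ separated windows, each in contact with the previous one. Revealing the windows in this order, we bound the probability of such a chain, together with (a), by
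$$CT\ell\,\xi^{k_0}\to0 .$$

Otherwise, choose close arcs $i<i'$ with $j=i'-i$ minimal. Replace these two arcs by the single arc from $s_{i'}$ to $t_i$, whose duration is at most $12\ell$, and keep the arcs strictly between them. By minimality, the resulting $j$ arcs are more than $5\ell$ apart in time. Together with $j$ segments of length at most $2r$, they form a loop. This loop is not contractible in $U$, because it has a lift from $g_i\hat X_{s_{i'}}$ to $g_{i'}\hat X_{s_{i'}}$.

If $j=1$, there is a contact with nontrivial label whose two times differ by at most $12\ell$. By Lemma 6.3, this has probability at most $CT\ell\varepsilon\to0$.

If $j\ge2$, one of the arcs has duration more than $L^{-6}$. Otherwise (b) would bound the diameter of the loop by $k_0(L^{-2}+2r)<\rho$. Place the arcs in separated windows $V_1,\dots,V_j$, in cyclic order, with this arc in $V_j$. Then $V_h$ is in contact with $V_{h-1}$ for $2\le h<j$. Moreover, the path on $V_j$ visits
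$$X(V_1)^{2r}\cup X(V_{j-1})^{2r}$$
at two times more than $L^{-6}$ apart. By the strong Markov property at the first visit and (2.1), this double visit costs at most $CL^{3d}\theta^2$ under the product law. Summing over windows and over $j$ gives at most
$$CL^{3d}\sum_{j\ge2}\xi^j\to0 .$$

Hence w.h.p. $T_\pi\ge T$, which gives the stated bound. The convergence of $\log T_\pi/\log\Theta$ follows with Theorem 8.1. ∎

## 9. Consequences for persistence

Fix the observation time $T$ and let the radius grow. Let $r_\alpha(T)$ be the infimum of the radii at which $\alpha$ is detected. Let $r_1(T)$ be the corresponding radius for all of $H_1(M;\mathbb Q)$.

**Corollary 9.1 (Birth radii).** *As $T\to\infty$, the following hold.*

*(i) If $\alpha\ne0$ has degree at least two, then with probability tending to one,*
$$u_-|M|\le T\,r_\alpha(T)^{d-2}\le u_+|M|.$$

*(ii) If $d\ge4$ and $b\ge1$, then $T^2\varepsilon(r_1(T))/|M|$ converges in law to $\chi^2_{2b}$.*

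*(iii) If $d=3$, then almost surely $r_1(T)=0$ for all large $T$.*

*Proof.* Detection is monotone in $r$. Apply Theorem 5.1 at the radii defined by $T=u_\pm|M|r^{2-d}$, and Theorem 7.2 at the radius defined by $T=t\Theta(r)$. Part (iii) follows from Theorem 8.1. ∎

Thus the higher classes of $M$ are born at radius of order $T^{-1/(d-2)}$. Its loops are born at radius of order $T^{-2/(d-4)}$ when $d\ge5$, and at a radius exponentially small in $T^2$ when $d=4$.

## Appendix A. The capacity constant in dimension four

A law of large numbers of the following form is the subject of [16]. The constant below corresponds to $\operatorname{cap}(\beta[0,t]^1)\sim2\pi^2t/\log t$, whereas Theorem 1.1 of the preprint [16] states $4\pi^2$. We therefore give an independent proof. It uses Lawler's idea [25] that the potential of the occupation measure is concentrated at typical points of the path. Both the past and the future of such a point contribute.

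**Proposition A.1.** *Let $d=4$ and $L=\log(1/r)$. Then $L\operatorname{cap}(\beta[0,1]^r)\to\pi^2$ in probability.*

*Proof.* Write $K=\beta[0,1]^r$. Convolve the occupation measure of $\beta$ on $[0,1]$ with the uniform law on the sphere of radius $r$. By superharmonicity, two such spherical measures centred at $x$ and $y$ have mutual energy at most $(2\pi^2)^{-1}(|x-y|\vee r)^{-2}$. Since $\mathbb E|\beta_u|^{-2}=1/(2u)$,
$$\mathbb E\frac1{\operatorname{cap}K}\le\frac1{\pi^2}\int_0^1\min\Big(r^{-2},\frac1{2u}\Big)du=\frac{L+O(1)}{\pi^2}.\tag{A.1}$$

For the upper bound on the capacity, extend $\beta$ to a two-sided Brownian motion. Fix $\eta\in(0,1)$, and put $f(x)=(|x|+\eta)^{-2}$ and $m_\eta=\mathbb Ef(\beta_1)$. Then $m_\eta\to\frac12$ as $\eta\to0$. Define
$$\Phi(s)=\int_{r^2L^4\le|u|\le1/L}f\Big(\frac{\beta_{s+u}-\beta_s}{\sqrt{|u|}}\Big)\frac{du}{|u|}.$$
After the substitution $|u|=e^v$, this is a sum of two integrals of a bounded function of a stationary Ornstein–Uhlenbeck process, each over an interval of length $2L-5\log L$. Hence $\mathbb E\Phi(s)\sim4Lm_\eta$. By exponential mixing, the fourth central moment is $O(L^2)$, so
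$$\mathbb P\big(\Phi(s)<4(1-\eta)Lm_\eta\big)=O(L^{-2}).$$

For integers $0\le j\le r^{-2}$, put $s_j=jr^2$ and
$$R_j=r+\sup_{0\le u\le r^2}|\beta_{s_j+u}-\beta_{s_j}|.$$
The closed balls with centres $\beta_{s_j}$ and radii $R_j$ cover $K$. Call $j$ *bad* if $R_j>rL$ or $\Phi(s_j)<4(1-\eta)Lm_\eta$. Each $j$ is bad with probability $O(L^{-2})$. By Hölder's inequality, the capacities $2\pi^2R_j^2$ of the bad balls have expected sum $O(L^{-3/2})$.

Let $x$ lie in a ball that is not bad. For small $r$ and $u$ in the range of integration,
$$|x-\beta_{s_j+u}|\le|\beta_{s_j+u}-\beta_{s_j}|+\eta\sqrt{|u|}.$$
So the occupation measure of $\beta$ on $[-1/L,1+1/L]$ has potential at least $\Phi(s_j)/(2\pi^2)$ at $x$. The union of these balls therefore has capacity at most
$$\frac{2\pi^2(1+2/L)}{4(1-\eta)Lm_\eta}.$$

Put $Y=\pi^2/(L\operatorname{cap}K)$. Letting $\eta\to0$ shows that $(1-Y)_+\to0$ in probability, and hence in $L^1$. By (A.1), $\limsup\mathbb EY\le1$. Therefore $Y\to1$ in $L^1$. ∎

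Brownian scaling now gives (2.8) for $d=4$.
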